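# Online Multi-Agent Forecasting with a Shared Predictor: Regret $T^{-3/5}$ in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what online multi-agent forecasting gains when all pairs of agents share one predictor. In the collaborative prediction unit of Li et al., a common parameter serves every pair, and each of $N$ agents is compared with its best single partner. Their average regret bound, $O(T^{-1/2})$, is also attainable without sharing. For linear predictors and squared loss, we give a deterministic polynomial-time forecaster with average regret $\tilde O(T^{-3/5}+(NT)^{-1/2})$, for arbitrary bounded features in any dimension. The bound holds on every stream when agents receive feedback one at a time. It holds in expectation under simultaneous feedback when the comparator's residuals are uncorrelated noise. With sequential feedback and time $N^{O(D)}\mathrm{poly}(T,d)$, the first term improves to $D^{-2/5}T^{-3/5}$, down to $1/T$. These exponents are optimal if a certain Gaussian testing problem is hard, and we prove that it is hard for low-degree polynomials. A bipartite planted clique conjecture alone excludes polynomial-time regret $T^{-2/3-\gamma}$ for every $\gamma>0$.

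## I. Introduction

In a dynamic multi-agent system, the future of one agent is often best predicted from its interaction with another. The partners differ between agents, but the law of interaction may be the same for all. Graph-based forecasters exploit this by applying one predictor to every pair.

The collaborative prediction unit (CoPU) of Li et al. [1] is an online forecaster of this kind. It trains a shared parameter by gradient descent and weights each agent's partners by a multiplicative update. Its stated average regret after $T$ rounds is $O(T^{-1/2})$. However, the same rate follows if each of the $N^2$ pairs trains a private parameter. The analysis therefore leaves a basic question untouched: *what does sharing the predictor buy?*

If the partners were known, the agents could pool their data and reach the rate $(NT)^{-1/2}$. The difficulty is that only $N$ of the $N^2$ pairs matter, and they can be chosen in $N^N$ ways. Recognizing them seems to require the parameter, while learning the parameter seems to require recognizing them.

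We find that the answer depends on running time. The table gives the dimension-free rates for sequential feedback and $T\le N\le\mathrm{poly}(T)$, up to logarithmic factors.

| Forecaster | Average regret |
|---|---|
| No sharing, unlimited time | $T^{-1/2}$ |
| Sharing, polynomial time | $T^{-3/5}$ |
| Sharing, time $N^{O(D)}$, $1\le D\le T$ | $D^{-2/5}T^{-3/5}$ |
| Sharing, unlimited time | $T^{-1}$ |

We make three contributions.

- We construct a *shared prediction unit* (SPU), which attains the exponent $3/5$ in polynomial time with no distributional or spectral assumption on the features (Theorem 1).
- We extend it to a trade-off between time and regret (Theorem 2).
- We prove conditional lower bounds (Theorem 4). They match the entire trade-off under a hardness hypothesis introduced here, which we verify for low-degree polynomials (Theorem 3). From a published planted clique conjecture we obtain the weaker exponent $2/3$.

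Section II reviews related work and Section III defines the problem. Section IV builds and analyzes the SPU, and Section V gives the trade-off. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Works

**Online learning for prediction.** The analysis in [1] combines gradient descent with exponential weights, as in online multi-kernel learning [2], where each expert has its own parameter. Our Lemma 1 is a form of the classical energy inequality for least-mean-squares [3], [4]. Forecasting so that a family of betting strategies cannot grow rich is the idea of defensive forecasting [5] and coin betting [6]. The dyadic decomposition in Lemma 3 is the Rademacher–Menshov device.

**Multitask learning.** Online multitask methods exploit known task relations [7], a common bias [8], a small pool of hypotheses [9], or an unknown group of users with a common expert [10]. To our knowledge, none gives a dimension-free rate below $T^{-1/2}$ when only an unknown $1/N$ fraction of the tasks is relevant. In stochastic models, pairwise inner products can identify related tasks from fewer samples than estimation needs [11], [12], an observation that also underlies our method. Batch list-decodable regression [13], [14] allows a small relevant fraction, but assumes independent covariates with moment conditions. Our features may be adversarial and arbitrarily ill-conditioned.

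**Computational lower bounds.** Assos, Brahmbhatt and Hazan [15] use hypergraphic planted clique to separate efficient from inefficient regret for tracking a few comparators. The optimal efficient rate in their problem is left open. Like them, we turn a forecaster into a test. Our testing problem is a batch version of the hidden-direction model of [16], with very small variance along that direction. Such negative spikes were used for hardness of sparse regression in [17]. The low-degree calculation follows the method of [18]. Low-degree hardness does not imply computational hardness in general [19], [20], so we state our hypothesis for one specific problem.

## III. Problem Formulation

There are $N$ agents, each with $K$ candidate partners. The model of [1] has $K=N$, and Section V will use larger $K$. A *collaborative pair* is an index $(p,q)\in[N]\times[K]$.

Time is divided into stages. In each stage some agents are active. Every agent is active $T\ge4$ times, and $t$ counts its own turns. On turn $t$, agent $p$ receives pair features $x_t^{(p,1)},\dots,x_t^{(p,K)}\in\mathbb R^d$ and forecasts $\hat y_t^{(p)}$, using everything revealed so far. The labels $y_t^{(p)}\in[-1,1]$ of the active agents are revealed at the end of the stage. The schedule is *simultaneous* if every stage contains all agents, as in [1], and *sequential* if every stage contains one.

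A comparator consists of a shared parameter $\theta$ and a partner map $\pi:[N]\to[K]$. Its residuals and the average regret are

$$
\xi_t^{(p)}=y_t^{(p)}-\langle\theta,x_t^{(p,\pi(p))}\rangle,
\qquad
\mathrm R_T=\frac1{NT}\sum_{p,t}\Big[\big(y_t^{(p)}-\hat y_t^{(p)}\big)^2-\big(\xi_t^{(p)}\big)^2\Big].
$$

This is the regret of [1] for a scalar linear predictor and squared loss, averaged over agents. As in that analysis, the way pair features are formed from measurements is unrestricted. Logarithms are natural, $\mathrm{clip}$ is projection onto $[-1,1]$, and running time counts real operations.

## IV. Shared Prediction Unit

### A. Model design

The SPU makes a private prediction for each pair, corrects it using messages from all pairs, and aggregates the results. We fix a pair $i=(p,q)$ and omit its superscript where possible.

**Private prediction.** The pair keeps a vector $a_t$ and a matrix $\Pi_t$, with $a_1=0$ and $\Pi_1=I$. It computes

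$$
c_t=\langle a_t,x_t\rangle,\qquad u_t=\Pi_t^\top x_t .
$$

Under the updates below, $c_t+\langle\theta,u_t\rangle$ is the forecast that gradient descent would make if started at $\theta$. We call $u_t$ the *sensitivity*.

**Message-based correction.** Let $f_t\in[-1,1]$ be the pair's forecast, and put

$$
g_t=\frac{y_t-f_t}{2}\in[-1,1],\qquad G_J=\sum_{t\in J}g_tu_t\quad(J\subseteq[T]).
$$

After $n$ completed turns, the pair's *message* is $G_{[n]}$. Let $M_t^{i,j}$ be the message of pair $j$ at the start of the stage containing turn $t$ of pair $i$. Pair $i$ computes two kinds of signals:

- for each pair $j$, including $i$, the signal $s_t^j=\lambda\langle u_t,M_t^{i,j}\rangle$;
- for each dyadic interval $J=\{n2^l+1,\dots,(n+1)2^l\}\subseteq[T]$, the signal $s_t^J=\langle u_t,G_{J\cap[t-1]}\rangle/(2|J|)$ if $t\in J$, and $s_t^J=0$ otherwise.

Each signal $k$ has a wealth $W_t^k$, initially $W_0^j=1/(2NK)$ or $W_0^J=1/(4T)$. There are at most $2T$ dyadic intervals, so the total initial wealth is at most one. The pair forecasts

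$$
f_t=\mathrm{clip}(c_t+B_t),\qquad B_t=\sum_kW_{t-1}^k\tanh s_t^k .
$$

**Graph-based aggregation.** As in CoPU, agent $p$ outputs

$$
\hat y_t^{(p)}=\frac{\sum_q w_t^{(p,q)}f_t^{(p,q)}}{\sum_q w_t^{(p,q)}},\qquad w_1^{(p,q)}=1 .
$$

### B. Optimization

When its label arrives, the pair performs the updates

$$
\begin{aligned}
a_{t+1}&=a_t+\eta(y_t-c_t)x_t, &
\Pi_{t+1}&=(I-\eta x_tx_t^\top)\Pi_t,\\
W_t^k&=W_{t-1}^k(1+g_t\tanh s_t^k), &
w_{t+1}&=w_t\,e^{-(y_t-f_t)^2/8}.
\end{aligned}
$$

With $h=\log(4T^3)$ and $\iota=\log(2NKT^2)$, the parameters are

$$
\eta=\min\Big\{\frac12,\Big(\frac{\iota h^3}{T^3}\Big)^{1/5}\Big\},
\qquad
\lambda=\sqrt{\frac{\iota\eta}{5h^3T}} .
$$

One turn of one pair costs $O(d^2+(NK+\log T)d)$ operations.

### C. Comparison with previous works

The SPU retains the aggregation step of CoPU and changes how information is shared.

The proof of [1, Lemma 1] treats each pair as if the parameter followed that pair's own gradient. This describes private copies of the parameter. A single parameter trained on the summed objective can get stuck. For example, take $N$ even, $d=1$, $x_t^{(p,q)}=(-1)^q$ and $y_t^{(p)}=1$, and start at zero. The gradients cancel and the edge weights stay uniform. Every forecast is zero, although a comparator has no loss.

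The SPU never estimates the shared parameter. Its total regret is controlled by $N\eta T$ plus the norm of the sum of the $N$ messages selected by $\pi$. There are $K^N$ such sums, but their squared norms involve only $(NK)^2$ inner products, and the signals control each of these. Private gradient descent spreads the sensitivities over many directions, which lets the cross terms be kept near $\sqrt{T/\eta}$ instead of $T$. Balancing $\eta T$ against $(T/\eta)^{1/4}$ gives the exponent $3/5$.

### D. Theoretical interpretation

We use two assumptions. The stream may be random, while the comparator is fixed.

**(AS1)** *All features satisfy $\|x_t^{(p,q)}\|\le1$, and $\|\theta\|\le1$.*

**(AS2)** *In each stage, the vector $\xi$ of the active agents' residuals satisfies $\mathbb E[\xi\xi^\top\mid\text{past, current features}]\preceq\beta I$.*

Under AS1, one quarter of the squared loss meets the assumptions of [1]. For a sequential schedule, AS2 always holds with $\beta=4$. The SPU is deterministic, so the bound then holds on every stream against the best comparator in hindsight. For a simultaneous schedule, $\beta=4$ suffices if the residuals are conditionally centered and uncorrelated.

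A classical example provides benchmarks. Let the features cycle through $d=\lceil\sqrt n\rceil$ coordinate vectors, let $\theta$ have random entries $\pm1/(4\sqrt d)$, and let the labels be independent signs with mean $\langle\theta,x\rangle$. Then $n$ labels leave each entry of $\theta$ uncertain, and the average regret is $\Omega(n^{-1/2})$. Hence agents that learn alone suffer $\Omega(T^{-1/2})$, and a forecaster that knows $\pi$ still suffers $\Omega((NT)^{-1/2})$. If all agents receive identical data simultaneously, every forecaster suffers $\Omega(T^{-1/2})$, so a condition such as AS2 is needed.

We prove three lemmas under AS1, each valid for every pair and every stream. The first concerns the private prediction.

**Lemma 1.** *Let $\xi_t=y_t-\langle\theta,x_t\rangle$ and $e_t=y_t-c_t-\langle\theta,u_t\rangle$. Then*

$$
\sum_te_t^2+\sum_t(e_t-\xi_t)^2\le\sum_t\xi_t^2+8\eta T. \tag{1}
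$$

*Moreover, $\|u_t\|\le1$, and every $v\in\mathbb R^d$ satisfies*

$$
\sum_t\langle u_t,v\rangle^2\le\|v\|^2/\eta. \tag{2}
$$

*Proof.* Put $\delta_t=a_t+\Pi_t\theta-\theta$. Then $\delta_1=0$, $\delta_{t+1}=\delta_t+\eta e_tx_t$, and $\langle\delta_t,x_t\rangle=\xi_t-e_t$. Therefore

$$
0\le\frac{\|\delta_{T+1}\|^2}{\eta}
\le\sum_t\big[2e_t(\xi_t-e_t)+\eta e_t^2\big]
=\sum_t\big[\xi_t^2-e_t^2-(e_t-\xi_t)^2+\eta e_t^2\big].
$$

Since $\eta\le1/2$ and $|\xi_t|\le2$, this gives $\sum_te_t^2\le8T$, and then (1).

Each factor $I-\eta x_tx_t^\top$ is a contraction, so $\|u_t\|\le1$. Also,

$$
\|\Pi_{t+1}v\|^2=\|\Pi_tv\|^2-\eta\big(2-\eta\|x_t\|^2\big)\langle u_t,v\rangle^2
\le\|\Pi_tv\|^2-\eta\langle u_t,v\rangle^2 .
$$

Summing over $t$ gives (2). ∎

The second lemma shows that the correction is cheap and that no signal predicts the errors well.

**Lemma 2.** *We have $\sum_tg_t(c_t-f_t)\le1$. For every $n\le T$, pair $j$ and dyadic interval $J$,*

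$$
\sum_{t\le n}\Big[g_ts_t^j-\tfrac12(s_t^j)^2\Big]\le\iota,
\qquad
\sum_{t\le n}\Big[g_ts_t^J-\tfrac12(s_t^J)^2\Big]\le h. \tag{3}
$$

*Proof.* Because $|y_t|\le1$, clipping ensures $g_t(c_t+B_t-f_t)\le0$. All wealths are positive, and their total changes by $g_tB_t$ on turn $t$. Hence

$$
0<\sum_kW_n^k\le1+\sum_{t\le n}g_t(f_t-c_t).
$$

This proves the first claim. From $a_{t+1}=(I-\eta x_tx_t^\top)a_t+\eta y_tx_t$ we get $|c_t|\le\|a_t\|\le T/2$. So every wealth is at most $1+T+T^2/2\le T^2$.

For $|g|\le1$, convexity gives $e^{gs}\le\cosh s+g\sinh s$. Since $\cosh s\le e^{s^2/2}$, we have $1+g\tanh s\ge e^{gs-s^2/2}$. Each sum in (3) is thus at most $\log(T^2/W_0^k)$, which equals $\iota$ or $h$. ∎

The third lemma bounds the cross terms between any two pairs.

**Lemma 3.** *For all pairs $i$ and $j$,*

$$
\sum_tg_t^i\langle u_t^i,M_t^{i,j}\rangle\le\frac92\sqrt{\iota h^3T/\eta}.
$$

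*Proof.* First consider one pair and a dyadic interval $J$. Let $Z=\max_n\|G_{J\cap[n]}\|^2$, so that $\sum_t(s_t^J)^2\le Z/(4|J|)$. Expanding the square and applying (3),

$$
\|G_{J\cap[n]}\|^2\le|J|+4|J|\sum_{t\le n}g_ts_t^J\le(1+4h)|J|+Z/2 .
$$

Maximizing over $n$ yields $\|G_J\|^2\le Z\le10h|J|$.

There are at most $1+\log_2T\le h$ dyadic lengths. Hence $\sum_J|J|\le hT$, and every message of $j$ is a sum of at most $h$ distinct vectors $G_J^j$. By Cauchy–Schwarz and (2),

$$
V:=\sum_t\langle u_t^i,M_t^{i,j}\rangle^2
\le h\sum_J\sum_t\langle u_t^i,G_J^j\rangle^2
\le\frac h\eta\sum_J\|G_J^j\|^2
\le\frac{10h^3T}{\eta}.
$$

By (3), the sum in the lemma is at most $\iota/\lambda+\lambda V/2\le2\sqrt{5\iota h^3T/\eta}$. ∎

Together, the lemmas give the main bound.

**Theorem 1.** *Under AS1 and AS2, for every schedule and dimension, the SPU satisfies*

$$
\mathbb E\,\mathrm R_T\le\frac{20(\iota h^3)^{1/5}}{T^{3/5}}+\frac{8\log K+6}{T}+2\sqrt{\frac{\beta}{NT}} .
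$$

*Proof.* If $\eta=1/2$, the bound exceeds $4$ and is trivial. Otherwise $\iota h^3=\eta^5T^3$, and the bound in Lemma 3 equals $\frac92\eta^2T^2$.

*Aggregation.* The function $f\mapsto e^{-(y-f)^2/8}$ is concave on $[-1,1]$. So, by the standard argument [21],

$$
\sum_qw_{t+1}^{(p,q)}\le e^{-(y_t^{(p)}-\hat y_t^{(p)})^2/8}\sum_qw_t^{(p,q)} .
$$

Iterating, the total loss of agent $p$ exceeds that of any of its pairs by at most $8\log K$.

*One selected pair.* Let $S=\{(p,\pi(p)):p\in[N]\}$. For $i\in S$ put $r_t=y_t-f_t=2g_t$. Then

$$
r_t^2-e_t^2=4g_t\big(c_t-f_t+\langle\theta,u_t\rangle\big)-(r_t-e_t)^2 .
$$

Sum over $t$ and use Lemma 2, inequality (1), and $(r-\xi)^2\le2(r-e)^2+2(e-\xi)^2$. This gives

$$
\sum_t(r_t^2-\xi_t^2)\le8\eta T+4+4\langle\theta,G_{[T]}^i\rangle-\frac12\sum_t(r_t-\xi_t)^2 .
$$

Set $G=\sum_{i\in S}G_{[T]}^i$ and $F=\sum_{i\in S}\sum_t(r_t^i-\xi_t^i)^2$. We obtain

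$$
NT\,\mathrm R_T\le N(8\log K+8\eta T+4)+4\|G\|-F/2. \tag{4}
$$

*All selected pairs.* Below, $\sum'$ runs over the pairs of $S$ that are active in a given stage. Expanding $\|G\|^2$ stage by stage,

$$
\|G\|^2=\Delta+2\sum_{i,j\in S}\sum_tg_t^i\langle u_t^i,M_t^{i,j}\rangle,
\qquad
\Delta=\sum_{\text{stages}}\Big\|{\sum}'g^iu^i\Big\|^2 .
$$

By Lemma 3, $\|G\|\le\sqrt\Delta+3N\eta T$.

Let $\Xi=\sum_{\text{stages}}\|\sum'\xi^iu^i\|^2$. Writing $2g=\xi+(r-\xi)$, the triangle and Cauchy–Schwarz inequalities give

$$
4\sqrt\Delta\le2\sqrt\Xi+2\sqrt{NF}\le2\sqrt\Xi+2N+F/2 .
$$

Substituting in (4),

$$
NT\,\mathrm R_T\le N(20\eta T+8\log K+6)+2\sqrt\Xi .
$$

The sensitivities are determined by the past and the current features, and have norm at most one. So AS2 gives $\mathbb E\,\Xi\le\beta NT$, and Jensen's inequality completes the proof. ∎

For $K=N\ge\beta T^{1/5}$, the regret is therefore $\tilde O(T^{-3/5})$.

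## V. Grouped Shared Prediction Units

The leading term of Theorem 1 grows only as the fifth root of $\log K$. It therefore pays to merge agents, which lengthens the horizon at the price of more candidates.

**Theorem 2.** *Let $K=N$, let the schedule be sequential, and put $\ell=\log(NT)$. For every integer $1\le D\le N$ there is a deterministic forecaster with running time $N^{2D}\mathrm{poly}(N,T,d)$ such that, for every stream and comparator satisfying AS1,*

$$
\mathrm R_T=O\Big(\frac{\ell^{4/5}}{D^{2/5}T^{3/5}}+\frac{\ell}{T}+\frac1{\sqrt{NT}}\Big).
$$

*Proof.* Add fewer than $D$ dummy agents with zero features and labels, so that $D$ divides the number of agents. They contribute nonnegative regret and change the normalization by a factor of at most two.

Split the agents into groups of size $D$, and regard each group as one agent with $DT$ turns. Its candidates are the $N^D$ assignments of partners to its members. On a turn of member $p$, a candidate presents the feature of the partner it assigns to $p$. Every original comparator is a comparator in the new problem, and the schedule remains sequential.

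Apply Theorem 1 with horizon $DT$, $K=N^D$ and $\beta=4$. Now $\iota=O(D\ell)$ and $h=O(\ell)$, and the three terms of Theorem 1 become the three stated terms. ∎

When $N\ge T$, the choice $D=T$ gives $\mathrm R_T=O(\log(NT)/T)$.

## VI. Computational Lower Bounds

In this section $K=N$ and $T\to\infty$, with $N$ and $T$ polynomially related. A test *solves* a problem if its error tends to zero under both the null law $\mathbb Q$ and the planted law $\mathbb P$.

### A. Hardness assumptions

**Hidden slab.** Each pair $(p,q)$ holds a batch of $m$ vectors in $\mathbb R^d$. Under $\mathbb Q$, all vectors are independent standard Gaussians. Under $\mathbb P$, a unit vector $v$ and a partner map $\pi$ are drawn uniformly. In each batch $(p,\pi(p))$, the component of every vector along $v$ is then replaced by an independent $\mathcal N(\mu,\mu^2)$ variable, where $\mu=m^{-1/4}$.

**Hypothesis 1.** *Let $N,m,d$ be polynomially related, and let $D\ge1$ satisfy $Dm\le d^{1-\gamma}$ for a constant $\gamma>0$. No test running in time $N^{O(D)}$ solves the hidden slab problem.*

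Only $D=1$ is needed for our polynomial-time bound.

**Bipartite planted clique.** Under $\mathbb Q$, we see a uniform sign matrix with $d$ columns and $N'$ blocks of $N$ rows. Under $\mathbb P$, one row per block and $m$ columns are chosen uniformly, and their common entries are set to $+1$. The following is the $k$-part bipartite planted clique conjecture of Brennan and Bresler [22, Conjecture 2.3].

**Hypothesis 2.** *If $NN'$ and $d$ are polynomially related, $N'=o(N)$ and $m=o(\sqrt d)$, then no polynomial-time test solves this problem.*

Our evidence for Hypothesis 1 is the following unconditional bound, which is uniform in $N$.

**Theorem 3.** *In the hidden slab problem, every polynomial $f$ of degree at most $d/(16m)$ satisfies*

$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le20\sqrt{m/d}\,\sqrt{\mathrm{Var}_{\mathbb Q}f}.
$$

*Proof.* Let $H_k$ be the orthonormal Hermite polynomials. The density of $\mathcal N(\mu,\mu^2)$ relative to $\mathcal N(0,1)$ is $\Lambda=\sum_k\alpha_kH_k$, where $\alpha_k=\mathbb EH_k(X)$ for $X\sim\mathcal N(\mu,\mu^2)$. Thus $\alpha_0=1$ and $\alpha_1=\mu$. Cramér's inequality states that $|H_k(x)|\le1.09\,e^{x^2/4}$ [23, 22.14.17]. Since $\mathbb Ee^{X^2/4}\le\sqrt{2e}$ for $\mu\le1$, it gives $\alpha_k^2\le7$. Define

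$$
\varphi(x)=\sum_k\alpha_k^2x^k,
\qquad
\Psi(x)=\Big(1+\frac{\varphi(x)^m-1}{N}\Big)^N=\sum_k\psi_kx^k .
$$

All $\psi_k$ are nonnegative. At $x=1/(4\sqrt m)$,

$$
\varphi(x)\le1+\mu^2x+\frac{7x^2}{1-x}\le1+\frac1m,
\qquad
\Psi(x)\le e^{e-1}<6 .
$$

Hence $\psi_{2j}\le6(16m)^j$.

Given $v$, the likelihood ratio of the data $z$ is

$$
L_v(z)=\prod_p\frac1N\sum_q\prod_{k=1}^m\Lambda\big(\langle v,z_k^{(p,q)}\rangle\big).
$$

Let $z,z'$ be null samples with coordinatewise correlation $s\in[0,1)$, and put $\rho=\langle v,v'\rangle$. In the factor of $\mathbb E[L_v(z)L_{v'}(z')]$ belonging to one agent, the $N$ terms with equal partners have mean $\varphi(s\rho)^m$, and the others have mean one. So this expectation is $\Psi(s\rho)$. Comparing coefficients of $s^k$, the degree-$k$ Hermite component of $L=\mathbb E_vL_v$ has squared norm $\psi_k\,\mathbb E\rho^k$, for independent uniform $v,v'$.

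The odd moments of $\rho$ vanish, and $\mathbb E\rho^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. The nonconstant components of degree at most $d/(16m)$ therefore have total squared norm at most

$$
6\sum_{1\le j\le d/(32m)}\Big(\frac{16mj}{d}\Big)^j
\le\frac{96m}{d}\sum_{j\ge1}j2^{1-j}=\frac{384m}{d}.
$$

Cauchy–Schwarz completes the proof. ∎

### B. From forecasting to testing

Fix any schedule. Say that a forecaster, possibly randomized, *achieves* $r$ if $\mathbb E\,\mathrm R_T\le r$ whenever AS1 and AS2 hold with $\beta=1+N/\sqrt T$. For $N\ge T^{1/5}$, the SPU achieves $\tilde O(T^{-3/5})$ in this sense.

**Lemma 4.** *Consider a testing problem whose data are vectors $z_k^{(p,q)}$ in the unit ball, for $p\le N'$, $q\le N$ and $k\le m$. Let $N'\le N$, $N'\to\infty$, $m\le T$, and let $\varepsilon>0$ satisfy $\varepsilon^2T/m\to0$. Let $k(t)\in[m]$ be congruent to $t$ modulo $m$. Suppose that:*

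1. *$\mathbb Q$ is invariant under negating all vectors with any given $(p,k)$.*
2. *Under $\mathbb P$, with probability $1-o(1)$, there is a comparator with $\|\theta\|\le1$ for which the numbers*
$$b_t^{(p)}=\varepsilon-\langle\theta,z_{k(t)}^{(p,\pi(p))}\rangle,\qquad p\le N',\ t\le T,$$
*have mean square at most $0.9\varepsilon^2$ and absolute value at most $T^{-1/4}$.*

*Then $\lceil\log T\rceil$ runs of a forecaster that achieves $o(\varepsilon^2N'/N)$ solve the testing problem.*

*Proof.* Draw independent uniform signs $\sigma_k^{(p)}$. On turn $t$, give agent $p\le N'$ the features $\sigma_{k(t)}^{(p)}z_{k(t)}^{(p,q)}$ and an independent label in $\{\pm1\}$ with mean $\varepsilon\sigma_{k(t)}^{(p)}$. Give the other agents zero features and labels. Run the forecaster and compute

$$
A=\frac1{N'T}\sum_{p\le N'}\sum_t\sigma_{k(t)}^{(p)}\,\mathrm{clip}\big(\hat y_t^{(p)}/\varepsilon\big)\in[-1,1].
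$$

*Null case.* By condition 1, the features are independent of the signs. Condition on all features, all labels and the forecaster's randomness. The forecasts are then fixed and the signs are independent. The conditional law of each sign depends only on its own labels, of which there are at most $2T/m$.

The expected absolute value of a sign's conditional mean equals the total variation distance between the two possible laws of those labels. For $\varepsilon\le1/2$, each label contributes Kullback–Leibler divergence at most $3\varepsilon^2$. By Pinsker's inequality, the distance is at most $\varepsilon\sqrt{3T/m}$. The conditional variance of $A$ is at most $1/N'$. Hence

$$
\mathbb E|A|\le\varepsilon\sqrt{3T/m}+1/\sqrt{N'}=o(1).
$$

*Planted case.* Fix data satisfying condition 2, and fix the signs. The comparator's residuals are independent, with variances at most one and means $\pm b_t^{(p)}$ or zero. So AS2 holds with $\beta=1+N/\sqrt T$.

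A turn of an agent $p\le N'$ has expected regret $\mathbb E(\hat y-\varepsilon\sigma)^2-b^2$, and the other agents contribute nonnegative regret. The guarantee thus bounds the average of $\mathbb E(\hat y/\varepsilon-\sigma)^2$ by $0.9+o(1)$. Since

$$
(\hat y/\varepsilon-\sigma)^2\ge\big(\mathrm{clip}(\hat y/\varepsilon)-\sigma\big)^2\ge1-2\sigma\,\mathrm{clip}(\hat y/\varepsilon),
$$

we obtain $\mathbb EA\ge0.05-o(1)$.

Average $A$ over $\lceil\log T\rceil$ independent runs on the same data, and answer "planted" if the average exceeds $0.02$. The null error vanishes by Markov's inequality, and the planted error by Chebyshev's. ∎

### C. Regret lower bounds

**Theorem 4.** *Fix $\gamma>0$ and any schedule, and consider dimensions $d\le\mathrm{poly}(T)$.*

*(a) Assume Hypothesis 1, and let $D=T^\tau$ for a constant $\tau\in[0,1)$. No forecaster running in time $N^{O(D)}$ achieves $o(D^{-2/5}T^{-3/5-\gamma})$. In particular, no polynomial-time forecaster achieves $o(T^{-3/5-\gamma})$.*

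*(b) Assume Hypothesis 2. No polynomial-time forecaster achieves $O(T^{-2/3-\gamma})$.*

*Proof.* (a) Take the hidden slab problem with

$$
N'=N,\qquad m=\lceil(T/D)^{2/5}\rceil,\qquad d=\lceil mDT^\gamma\rceil,\qquad\varepsilon=\mu\sqrt{2/d}.
$$

These parameters lie in the range of Hypothesis 1, and

$$
\varepsilon^2=\Theta(D^{-2/5}T^{-3/5-\gamma}),\qquad\varepsilon^2T/m=O(T^{-\gamma}).
$$

Divide every vector by $\sqrt{2d}$, and replace it by zero if its norm then exceeds one. Condition 1 holds by symmetry. With probability $1-o(1)$, no vector is replaced.

Under $\mathbb P$, take $\theta=v$ and the planted $\pi$. Before any replacement, each $b_t^{(p)}$ has law $\mathcal N(\varepsilon/2,\varepsilon^2/4)$, and so has second moment $\varepsilon^2/2$. These variables are independent across $p$, so Chebyshev's inequality gives the mean-square bound in condition 2. Since $\varepsilon=O(T^{-3/10})$, Gaussian tails and a union bound give the pointwise bound. Lemma 4 now contradicts Hypothesis 1.

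(b) Take the bipartite problem with

$$
N'=\lceil N/\log N\rceil,\qquad m=\Theta(T^{1/3})\text{ odd},\qquad d=\lceil T^{2/3+\gamma/2}\rceil,\qquad\varepsilon=4/\sqrt d .
$$

Then $m=o(\sqrt d)$ and $\varepsilon^2T/m\to0$. Replace each matrix entry by an independent uniform string in $\{\pm1\}^m$ whose majority is that entry. Let $z_k^{(p,q)}$ consist of the $k$th bits in row $(p,q)$, divided by $\sqrt d$. Under $\mathbb Q$, all bits are independent and uniform, so condition 1 holds.

Under $\mathbb P$, let $\pi$ select the planted rows, and let $\theta$ be the indicator of the planted columns divided by $\sqrt m$. A planted bit has mean $\mathbb E|S_m|/m$, where $S_m$ is a sum of $m$ uniform signs. The bounds $\mathbb ES_m^2=m$ and $\mathbb ES_m^4\le3m^2$ place this mean in $[(3m)^{-1/2},m^{-1/2}]$.

Thus $\langle\theta,z_k^{(p,\pi(p))}\rangle$ is a sum of $m$ independent terms $\pm1/\sqrt{md}$, with total mean in $[(3d)^{-1/2},d^{-1/2}]$. Consequently,

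$$
\mathbb Eb^2\le\frac{(4-1/\sqrt3)^2+1}{d}\le0.8\varepsilon^2,\qquad\mathbb Eb^4=O(\varepsilon^4).
$$

Independence across $p$ and Chebyshev's inequality give the mean-square bound. Hoeffding's inequality and a union bound give the pointwise bound. Finally, $T^{-2/3-\gamma}=o(\varepsilon^2N'/N)$, so Lemma 4 contradicts Hypothesis 2. ∎

## VII. Conclusion

Sharing one predictor across collaborative pairs improves the dimension-free regret rate even when the partners are unknown. With enough agents, and with sequential feedback or weakly correlated residuals, the rate falls from $T^{-1/2}$ to $\tilde O(T^{-3/5})$ in polynomial time. With sequential feedback, more computation lowers it to $\tilde O(1/T)$.

The upper bounds need no hardness assumption. Their optimality rests on Hypothesis 1, which we have verified only for low-degree polynomials. Under the planted clique conjecture of [22] alone, the best polynomial-time exponent lies between $3/5$ and $2/3$. Deriving Hypothesis 1 from an established assumption remains open.

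## References

[1] M. Li, S. Chen, Y. Shen, G. Liu, I. Tsang, and Y. Zhang, "Online multi-agent forecasting with interpretable collaborative graph neural networks," arXiv:2107.00894, 2021.

[2] Y. Shen, T. Chen, and G. B. Giannakis, "Random feature-based online multi-kernel learning in environments with unknown dynamics," *JMLR*, 2019.

[3] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Networks*, 1996.

[4] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, 1996.

[5] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[6] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[7] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, "Linear algorithms for online multitask classification," *JMLR*, 2010.

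[8] G. Denevi, D. Stamos, and M. Pontil, "Online parameter-free learning of multiple low variance tasks," arXiv:2007.05732, 2020.

[9] M. Herbster, S. Pasteris, and L. Tse, "Online multitask learning with long-term memory," arXiv:2008.07055, 2020.

[10] P. Christiano, "Collaborative prediction with expert advice," arXiv:1603.06265, 2016.

[11] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," arXiv:2002.08936, 2020.

[12] G. Blanchard, J.-B. Fermanian, and H. Marienwald, "Estimation of multiple mean vectors in high dimension," arXiv:2403.15038, 2024.

[13] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," arXiv:2211.12743, 2022.

[14] I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas, "Batch list-decodable linear regression via higher moments," arXiv:2503.09802, 2025.

[15] A. Assos, A. Brahmbhatt, and E. Hazan, "Tracking a small set of experts in online convex optimization," arXiv:2610.20416, 2026.

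[16] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[17] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," *COLT*, 2024.

[18] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[19] S. Mao, "The polynomial-time low-degree conjecture is false," arXiv:2607.20318, 2026.

[20] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594, 2026.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[22] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099, 2020.

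[23] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.
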